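# A Short Proof of the Strongly Adaptive Regret Bound for Coin Betting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strongly adaptive regret bound of Jun, Orabona, Wright and Willett. The algorithm and assumptions are unchanged, and the constants are slightly smaller. Earlier proofs control the wealth of a Krichevsky–Trofimov bettor through a ratio of gamma functions. We replace that analysis by one application of Jensen's inequality per round, arranged so that the resulting integrals telescope.

## 1 Introduction

A learner that runs for a long time may see its environment change. A good route through a network becomes congested, or a reliable forecaster starts to fail. Small regret over the whole horizon says little about how quickly the learner recovers, so one asks for small regret on every time interval.

Several *meta algorithms* obtain such a guarantee by combining restarted copies of a black-box learner. Hazan and Seshadhri [6] gave bounds that scale with the horizon. Daniely et al. [3] reduced the cost of the combination on an interval $I=[I_1..I_2]$ to $O(\sqrt{|I|}\log I_2)$. Jun et al. [7] improved this to $O(\sqrt{|I|\log I_2})$ with *Coin Betting for Changing Environment* (CBCE), which assigns a Krichevsky–Trofimov (KT) bettor [9] to each copy.

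The hard step in analyzing CBCE is to bound the bettor's wealth from below when the coin outcomes are real numbers in $[-1,1]$. Both [7] and its journal version [8] import this step from Orabona and Pál [12]. It has two parts: an induction showing that the wealth dominates a ratio of gamma functions, and an estimate of that ratio. The most streamlined treatment we know, in Orabona's monograph [11, Chapter 13], also passes through the gamma potential. More recently, Grand-Clément et al. [5] recovered the KT update from follow-the-regularized-leader on a cone, in a study of static regret.

| Step | Earlier analysis [7, 8, 12] | This paper |
|---|---|---|
| Wealth dominates a potential | Induction with a log-convex ratio of gamma functions | Jensen's inequality for $\ln$ |
| Lower bound on the potential | Estimates of $\Gamma$ at real arguments | An elementary second derivative and the trapezoid rule |
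| From wealth to regret | Change of measure, inversion, Cauchy–Schwarz | One positive term is at most the sum |

*Table 1: Ingredients of the analysis of CBCE.*

This paper proves the main theorem of [7] (Theorem 2 there and here) using only elementary calculus; see Table 1. The new ingredient is the proof of the wealth bound, Lemma 2. The inequality in that lemma is known [11]. The rest is a condensed form of known arguments: the dyadic decomposition of [3], and the observation of [12], extended to sleeping experts in [7], that the bettors' total wealth never increases.

Section 2 describes the restarts, Section 3 the bettors, and Section 4 the main theorem. The complete proof is in Sections A–D of the supplementary material and relies on no cited result.

### 1.1 Preliminaries

Write $[a..b]=\{a,\dots,b\}$ and $[x]_+=\max\{x,0\}$. The endpoints of an interval $I$ of positive integers are $I_1$ and $I_2$. In round $t$, the learner chooses $\mathbf x_t$ in a convex set $\mathcal D$, observes a loss function $f_t$, and pays $f_t(\mathbf x_t)$. As in [7], we assume the following.

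**Assumption 1.** Every $f_t:\mathcal D\to[0,1]$ is convex.

Fix a comparator set $\mathcal W\subseteq\mathcal D$. The regret on $I$ against $\mathbf w\in\mathcal W$ is
$$R_I(\mathbf w):=\sum_{t\in I}\big(f_t(\mathbf x_t)-f_t(\mathbf w)\big).$$
A *strongly adaptive regret* (SA-Regret) bound controls $R_I(\mathbf w)$ for all $I$ and $\mathbf w$ at once.

## 2 Restarts for Changing Environments

**Geometric Covering Intervals.** Following [3], let
$$\mathcal J:=\big\{[\,i2^k\,..\,(i+1)2^k-1\,]\;:\;i\ge1,\ k\ge0\big\}.$$
On each $J\in\mathcal J$ we run a fresh copy $\mathcal B_J$ of a black-box algorithm $\mathcal B$. Its decision in round $t\in J$ is $\mathbf x_t^J$. Only $1+\lfloor\log_2t\rfloor$ copies run in round $t$.

Let $\mathcal P(I)$ consist of the members of $\mathcal J$ that are maximal, under inclusion, among those contained in $I$. We use the covering argument of [3] in the following form.

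**Lemma 1.** *The family $\mathcal P(I)$ partitions $I$, and for every $\alpha>0$,*
$$\sum_{J\in\mathcal P(I)}|J|^\alpha\le C_\alpha|I|^\alpha,\qquad C_\alpha:=\frac{2^{1+\alpha}}{2^\alpha-1}.$$

**Regret Decomposition.** The partition gives
$$R_I(\mathbf w)=\sum_{J\in\mathcal P(I)}\Bigg[\underbrace{\sum_{t\in J}\big(f_t(\mathbf x_t)-f_t(\mathbf x_t^J)\big)}_{\text{meta regret}}+\underbrace{\sum_{t\in J}\big(f_t(\mathbf x_t^J)-f_t(\mathbf w)\big)}_{\text{black-box regret}}\Bigg].\tag{1}$$
The black-box term is the ordinary regret of $\mathcal B$ over $|J|$ rounds, so only the meta regret needs analysis.

## 3 Coin Betting Meets Jensen's Inequality

**Sleeping Experts.** In this setting [1, 4] there are countably many experts. In round $t$, a finite nonempty set $A_t$ of them is awake, and each $i\in A_t$ proposes a decision $\mathbf x_t^i\in\mathcal D$. The learner is compared with an expert only on the rounds in which that expert is awake.

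**The KT Bettor.** A bettor starts with wealth $1$ and sees outcomes $g_1,g_2,\ldots\in[-1,1]$. Let $z_s=g_1+\dots+g_s$, with $z_0=0$. In round $s$, the KT rule stakes the signed fraction $z_{s-1}/s$ of the current wealth. The wealth after $n$ rounds is therefore
$$W_n=\prod_{s=1}^n\Big(1+\frac{g_sz_{s-1}}s\Big)=\frac1{n!}\prod_{s=1}^n(s+g_sz_{s-1}).\tag{2}$$
Every factor is positive, because $|z_{s-1}|\le s-1$.

**Lemma 2** (KT wealth). *For all $n\ge1$ and $g_1,\dots,g_n\in[-1,1]$,*
$$\ln W_n\ge\frac{z_n^2}{2n}-\frac12\ln n-1.$$

The idea is to follow the two points $s+z_s$ and $s-z_s$. Both move to the right, and together they sweep out length $2$ in each round. The mean of the points swept in round $s$ is at most $s+g_sz_{s-1}$, which is the $s$th factor in (2). Jensen's inequality thus bounds the logarithm of that factor from below by integrals of $\ln$ over the swept segments. Segments from consecutive rounds join end to end, so the integrals telescope.

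**Sleeping CB.** Algorithm 1 gives each expert its own KT bettor, which plays only while the expert is awake. It is the Sleeping CB algorithm of [7] with their KT potential ($\delta=0$), written using the closed form of the betting fraction given in [7, Section 3].

> **Algorithm 1: Sleeping CB [7]**
>
> **Input:** a prior distribution $\pi$ on the experts, with every $\pi_i>0$.
>
> Set $W_{0,i}=1$ and $z_{0,i}=n_{0,i}=0$ for all $i$. For $t=1,2,\dots$:
>
> 1. For $i\in A_t$, set $n_{t,i}=n_{t-1,i}+1$ and $w_{t,i}=(z_{t-1,i}/n_{t,i})\,W_{t-1,i}$.
> 2. Let $p_t$ be the distribution on $A_t$ with $p_{t,i}\propto\pi_i[w_{t,i}]_+$. If all these weights vanish, take $p_{t,i}\propto\pi_i$.
> 3. Play $\mathbf x_t=\sum_{i\in A_t}p_{t,i}\mathbf x_t^i$ and observe $f_t$.
> 4. For $i\in A_t$, let $r_{t,i}=f_t(\mathbf x_t)-f_t(\mathbf x_t^i)$. Set $g_{t,i}=r_{t,i}$ if $w_{t,i}>0$, and $g_{t,i}=[r_{t,i}]_+$ otherwise.
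> 5. For $i\in A_t$, set $z_{t,i}=z_{t-1,i}+g_{t,i}$ and $W_{t,i}=W_{t-1,i}+g_{t,i}w_{t,i}$. The other experts keep their values of $n$, $z$ and $W$.

**Theorem 1** (Regret of Sleeping CB). *Under Assumption 1, if expert $i$ is awake in exactly $n\ge1$ of the first $T$ rounds, then*
$$\sum_{t\le T:\ i\in A_t}\big(f_t(\mathbf x_t)-f_t(\mathbf x_t^i)\big)\le\sqrt{n\Big(2\ln\frac1{\pi_i}+\ln n+2\Big)}.$$

## 4 From Sleeping CB to a Changing Environment

CBCE [7, Algorithm 2] is Algorithm 1 with the runs $\mathcal B_J$ as experts, the awake sets $A_t=\{J\in\mathcal J:t\in J\}$, and the prior
$$\pi_J=\frac1{Z\,J_1^2\,(1+\lfloor\log_2J_1\rfloor)},$$
where $Z$ is chosen so that the weights sum to one.

**Theorem 2** (SA-Regret of CBCE). *Suppose that Assumption 1 holds and that, for every $n$, the regret of $\mathcal B$ over $n$ rounds is at most $cn^\alpha$, where $c\ge0$ and $\alpha\in(0,1)$. Then, for every interval $I=[I_1..I_2]$ and every $\mathbf w\in\mathcal W$, CBCE satisfies*
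$$\begin{aligned}R_I(\mathbf w)&\le\frac{2^{1+\alpha}}{2^\alpha-1}\,c|I|^\alpha+(4+2\sqrt2)\sqrt{|I|(7\ln I_2+3)}\\&\le\frac4{2^\alpha-1}\,c|I|^\alpha+8\sqrt{|I|(7\ln I_2+5)}.\end{aligned}$$

The second line is exactly the bound of [7, Theorem 2].

**Discussion.** Theorem 2 needs comparison with only one expert at a time, which is why no change of measure appears. The bounds of [7] against mixtures of experts take two more inequalities, recorded in Section E.

If betting fractions are kept within $[-\frac12,\frac12]$, gamma functions can also be avoided through the familiar inequality $\ln(1+x)\ge x-x^2$, as in [2]. That restriction changes the algorithm, since KT fractions can approach $1$. Section F shows that the natural quadratic potential fails round by round for the bets CBCE actually makes.

## 5 Future Work

The journal version [8] obtains a first-order bound from a different betting potential. It would be interesting to know whether a similar argument with swept segments gives data-dependent bounds of that kind.

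---

# Supplementary Material

## A Proof of Lemma 1

Any two members of $\mathcal J$ are nested or disjoint, and every singleton is a member. Hence $\mathcal P(I)$ partitions $I$.

Suppose three members of $\mathcal P(I)$ had the same length. The two blocks of that length adjacent to the middle member would then lie in $I$. One of them merges with the middle member to form a member of $\mathcal J$, contradicting maximality.

So each length occurs at most twice. The lengths are powers of two not exceeding $|I|$, and therefore
$$\sum_{J\in\mathcal P(I)}|J|^\alpha\le2\sum_{j\ge0}\big(2^{-j}|I|\big)^\alpha=C_\alpha|I|^\alpha.\qquad\blacksquare$$

## B Proof of Lemma 2

Put $a_s^\pm=s\pm z_s$, so that $a_0^\pm=0$. The segment $[a_{s-1}^\pm,a_s^\pm]$ has length $1\pm g_s\in[0,2]$. Its midpoint is therefore at most $a_{s-1}^\pm+1=s\pm z_{s-1}$.

Choose one of these two segments, with probabilities $(1\pm g_s)/2$, and let $V$ be a uniform point of it. Then
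$$\mathbb EV\le\frac{1+g_s}2(s+z_{s-1})+\frac{1-g_s}2(s-z_{s-1})=s+g_sz_{s-1}.$$
By Jensen's inequality,
$$\ln(s+g_sz_{s-1})\ge\mathbb E\ln V=\frac12\int_{a_{s-1}^+}^{a_s^+}\ln v\,dv+\frac12\int_{a_{s-1}^-}^{a_s^-}\ln v\,dv.$$
Summing over $s$ and using (2), we get
$$\ln W_n+\ln n!\ge\Psi(z_n),\qquad\text{where}\quad\Psi(z):=\frac12\int_0^{n+z}\ln v\,dv+\frac12\int_0^{n-z}\ln v\,dv.$$
The function $\Psi$ is even and continuous on $[-n,n]$, and $\Psi''(z)=n/(n^2-z^2)\ge1/n$ in the interior. Hence $\Psi(z_n)\ge\Psi(0)+z_n^2/(2n)$. Finally, the trapezoid rule underestimates the integral of a concave function, so
$$\Psi(0)=-1+\int_1^n\ln v\,dv\ge-1+\ln n!-\frac12\ln n.\qquad\blacksquare$$

*Attribution.* The quantity $\Psi(z)-\Psi(0)$ is $n$ times the relative entropy of a coin with heads probability $\frac12+\frac z{2n}$ with respect to a fair coin. This is the classical growth rate of the wealth [10, 12], and its quadratic lower bound is Pinsker's inequality for coins. Our contribution is the Jensen step that reaches $\Psi$ directly from (2).

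## C Proof of Theorem 1

All the outcomes $g_{t,j}$ lie in $[-1,1]$. So $W_{T,j}$ is the KT wealth (2) over the rounds in which $j$ was awake, and in particular it is positive.

For $j\in A_t$ we have $g_{t,j}w_{t,j}\le r_{t,j}[w_{t,j}]_+$. This is an equality if $w_{t,j}>0$; otherwise the left side is nonpositive and the right side is zero. Let $\lambda_t=\sum_{j\in A_t}\pi_j[w_{t,j}]_+$, so that $\pi_j[w_{t,j}]_+=\lambda_tp_{t,j}$ even when $\lambda_t=0$. By convexity of $f_t$,
$$\sum_j\pi_j(W_{t,j}-W_{t-1,j})\le\lambda_t\Big(f_t(\mathbf x_t)-\sum_{j\in A_t}p_{t,j}f_t(\mathbf x_t^j)\Big)\le0.$$
The total wealth starts at $1$, so
$$\pi_iW_{T,i}\le\sum_j\pi_jW_{T,j}\le1.\tag{3}$$
Lemma 2 now gives $z_{T,i}^2\le n\big(2\ln(1/\pi_i)+\ln n+2\big)$. Since $r_{t,i}\le g_{t,i}$, the regret against expert $i$ is at most $z_{T,i}$. $\blacksquare$

## D Proof of Theorem 2

The number of members of $\mathcal J$ that start at time $m$ is at most $1+\lfloor\log_2m\rfloor\le m$. Hence $Z\le\sum_{m\ge1}m^{-2}<1.645<\sqrt e$, and $1/\pi_J\le\sqrt e\,J_1^3$.

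Let $J\in\mathcal P(I)$, so that $J_1\le I_2$ and $|J|\le I_2$. Theorem 1, with $T=J_2$ and $n=|J|$, bounds the meta regret on $J$ by $\sqrt{|J|(7\ln I_2+3)}$. By (1) and Lemma 1,
$$R_I(\mathbf w)\le\sum_{J\in\mathcal P(I)}\Big(c|J|^\alpha+\sqrt{|J|(7\ln I_2+3)}\Big)\le C_\alpha c|I|^\alpha+C_{1/2}\sqrt{|I|(7\ln I_2+3)}.$$
Both stated bounds follow, since $C_{1/2}=4+2\sqrt2<8$ and $2^{1+\alpha}<4$. $\blacksquare$

## E Mixtures of Sleeping Experts

This section and the next are not used in the proof of Theorem 2. The argument here is that of [7].

Let $\mathbf u$ be a distribution on finitely many of the experts. Inequality (3) and Jensen's inequality give $\sum_iu_i\ln W_{T,i}\le\mathrm{KL}(\mathbf u\|\pi)$. Suppose that $\ln W_{T,i}\ge c_1z_{T,i}^2/S_i+c_{2,i}$ for all $i$, with $c_1,S_i>0$. By Cauchy–Schwarz,
$$\sum_iu_i\sum_{t\le T:\ i\in A_t}r_{t,i}\le\sum_iu_iz_{T,i}\le\sqrt{\frac1{c_1}\Big(\sum_iu_iS_i\Big)\Big(\mathrm{KL}(\mathbf u\|\pi)-\sum_iu_ic_{2,i}\Big)}.$$
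The proof of (3) applies to any betting rule that keeps the wealth positive, so this is the bound of [7, Theorem 1]. For KT bets, Lemma 2 permits $S_i=\max\{1,n_{T,i}\}$, $c_1=\frac12$ and $c_{2,i}=-\frac12\ln T-1$. These values give the bound of [7, Corollary 1].

## F Why a Quadratic Potential Does Not Suffice

One might try to prove Lemma 2 by summing an inequality of the form
$$\ln\Big(1+\frac{gz}s\Big)\ge\lambda\Big(\frac{(z+g)^2}{2(s+1)}-\frac{z^2}{2s}\Big)-\varepsilon_s\qquad(|z|\le s-1,\ |g|\le1),$$
with $\lambda$ constant and $\varepsilon_s\to0$. No such inequality holds. Taking $z=bs$ with $0<b<1$ and letting $s\to\infty$ would give
$$\ln(1+bg)\ge\lambda\big(bg-b^2/2\big).$$
Dividing by $b$ and letting $b\downarrow0$, with $g=\pm1$, forces $\lambda=1$. Then $b=\frac12$ and $g=-1$ give $\ln2\le\frac58$, which is false. Section B avoids this obstruction by passing to a quadratic bound only after summing over the rounds.
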